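\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A short proof of a partial asymptotic stability theorem for stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zuyev and Vasylieva on the asymptotic stability in probability of the set $M=\{y=0\}$ for autonomous It\^o equations with locally Lipschitz coefficients.
The Lyapunov function $V$ lies between two comparison functions of $\|y\|$ and satisfies $\mathcal LV\le 0$, solutions starting near $M$ are bounded almost surely, and no solution stays in $\{\mathcal LV=0\}\setminus M$ with probability one.
The last assumption is taken in the form in which those authors use it; an example shows that its printed wording is too weak.
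The stochastic LaSalle theorem and the invariance of limit sets are replaced by one inequality, which follows from the Markov property at a fixed time.
The invariance of $M$ need not be assumed.
\end{abstract}

\section{Introduction}

The theorem of Barbashin and Krasovskii~\cite{BK52} derives asymptotic stability from a Lyapunov function whose derivative is only semidefinite. Its versions for a part of the variables are treated in the monographs~\cite{RO87,Vo98}.

For stochastic systems, the direct method rests on the supermartingale property of Lyapunov functions~\cite{Ku67,Kh12}.
In the paper~\cite{Ku68}, Kushner obtained an invariance principle by studying limit sets of the distributions of a Markov process. In its usual form~\cite[Theorem~2.3]{MvH07}, this principle requires a relatively compact sublevel set of $V$ and the Feller property of the stopped process. It does not apply directly to partial stability, where the sublevel sets are unbounded.
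The work by Mao~\cite{Mao99} gives a pathwise LaSalle theorem, which places the limit points of a solution in $\{\mathcal LV=0\}$.
Theorems of the Barbashin--Krasovskii type for an equilibrium of an It\^o equation have been obtained in~\cite{IM10} and, for a part of the variables, in~\cite{Ig13}.
For stochastic hybrid systems, Subbaraman and Teel~\cite{ST16} have derived stability conditions that exclude solutions remaining in a nonzero level set of $V$.

Zuyev and Vasylieva~\cite[Theorem~1]{ZV19} have proposed conditions for the asymptotic stability in probability of the set $M=\{y=0\}$, which is unbounded in general.
Their proof of attraction has three ingredients. The first is Mao's theorem, whose proof needs a sequence of crossing times and moment estimates for the increments of the solution. The second is the invariance of the $\omega$-limit set of a sample path. This set is random, so its invariance needs a separate argument, which is not given in~\cite{ZV19}. The third is the invariance of $M$, used to keep solutions from entering $M$.

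Our purpose is to prove this theorem without any of these ingredients, and without limit sets of distributions.
The idea is as follows. If the solution lies in a small ball near $M$ but disjoint from it, then $V$ changes by a definite amount, with a definite probability, after a fixed time. Since $V$ converges along the solution, the probability of lying in this ball must tend to zero.
The supermartingale step is classical, and the use of vanishing increments is familiar from Kushner-type convergence theorems in discrete time (see, e.g.,~\cite[Theorem~A.1]{Am13}). The level-set condition that appears in the proof is of the kind used in~\cite{ST16}. We claim only the short derivation as new. Our comparison with~\cite{IM10,Ig13,ST16} concerns their statements and not the details of their proofs.

One assumption of~\cite[Theorem~1]{ZV19} needs care. As printed, it says that $\{\mathcal LV=0\}\setminus M$ is not forward invariant, and with this wording the theorem is false. Both applications in~\cite{ZV19} verify instead that this set contains no semi-trajectory. We prove the theorem under that assumption.

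Section~2 contains the definitions and three textbook facts. The theorem is proved in Section~3. Section~4 discusses its assumptions, and Section~5 illustrates it with a rotating rigid body. These two sections are not needed for the proof.

\section{Partial stability and basic properties of solutions}

In this section, we fix the notation and list the tools of the proof. Consider the It\^o system
\begin{equation}
dx(t)=f(x)dt+\sigma(x)dW(t),\quad x=(y^T,z^T)^T\in\mathbb R^m\times\mathbb R^p=\mathbb R^n,
\label{sys}
\end{equation}
where $W$ is a standard $k$-dimensional Wiener process and the maps $f:\mathbb R^n\to\mathbb R^n$, $\sigma:\mathbb R^n\to\mathbb R^{n\times k}$ are locally Lipschitz.
The system is autonomous, so we take the initial time to be zero.
Let $x(t;a)$ be the solution with $x(0;a)=a$, defined up to its explosion time, and let $y(t;a)$ be its $y$-component.
We call the solution \emph{global} if it almost surely does not explode. Any event involving $x(T;a)$ is understood to include the absence of explosion on $[0,T]$. Put
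$$
M=\{x\in\mathbb R^n\,|\,y=0\},\qquad
\mathcal L=\sum_{i=1}^n f_i\frac{\partial}{\partial x_i}+\frac12\sum_{i,j=1}^n(\sigma\sigma^T)_{ij}\frac{\partial^2}{\partial x_i\partial x_j}.
$$
The class $\mathcal K$ consists of the continuous strictly increasing functions on $\mathbb R^+=[0,\infty)$ that vanish at zero.

\begin{definition}
A set $S\subset\mathbb R^n$ contains the semi-trajectory of a point $a$ if $P\{x(t;a)\in S\text{ for all }t\ge0\}=1$. A nonempty set is forward invariant if it contains the semi-trajectory of each of its points.
\end{definition}

\begin{definition}
The set $M$ is stable in probability if, for all $\epsilon_1,\epsilon_2>0$, there is a $\delta>0$ such that $\|y^0\|<\delta$ implies
$P\{\sup_{t\ge0}\|y(t;x^0)\|>\epsilon_1\}<\epsilon_2$.
\end{definition}

\begin{definition}\label{def3}
The set $M$ is asymptotically stable in probability if, in addition, for each $\varepsilon>0$ there is a $\delta>0$ such that $\|y^0\|<\delta$ implies
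$P\{\lim_{t\to\infty}y(t;x^0)=0\}>1-\varepsilon$.
\end{definition}

Besides It\^o's formula, we use the following standard facts (see, e.g.,~\cite{KS91,Oks03,Kh12}).

\begin{itemize}
\item[(F1)] \emph{Supermartingales.} A nonnegative continuous local martingale with a constant initial value is a supermartingale. A nonnegative continuous supermartingale $\xi(t)$ converges almost surely to a finite limit, and $P\{\sup_{t\ge0}\xi(t)\ge c\}\le\mathbb E\xi(0)/c$ for $c>0$.
\item[(F2)] \emph{Markov property.} Let $x(t)$ be a global solution and let $t,T\ge0$ be fixed. The conditional law of $x(t+T)$ given $x(t)=b$ is the law of $x(T;b)$.
\item[(F3)] \emph{Continuous dependence.} If $x(\cdot;a)$ is global and $T\ge0$ is fixed, then $x(T;b)\to x(T;a)$ in probability as $b\to a$.
\end{itemize}

Since (F3) is often stated for globally Lipschitz coefficients only, we recall the reduction to that case. Modify $f$ and $\sigma$ outside the ball $\|x\|\le R+1$ to make them globally Lipschitz. By Doob's inequality and Gronwall's lemma, the modified solutions satisfy $\mathbb E\sup_{t\le T}\|\tilde x(t;b)-\tilde x(t;a)\|^2\le C_{R,T}\|b-a\|^2$. They agree with the original solutions until they leave the ball. Hence, for $0<\rho<1$,
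$$
P\{\|x(T;b)-x(T;a)\|<\rho\}\ge P\Big\{\sup_{t\le T}\|x(t;a)\|\le R\Big\}-\frac{C_{R,T}\|b-a\|^2}{\rho^2}.
$$
Now let $b\to a$ and then $R\to\infty$.

\section{Main result}

We now prove~\cite[Theorem~1]{ZV19}, with its condition~4) understood as explained in the Introduction. Write $M_v=\{x\in\mathbb R^n\,|\,\mathcal LV(x)=0\}$.

\begin{theorem}\label{thm1}
Let $\Delta>0$, $D=\{x\in\mathbb R^n\,|\,\|y\|<\Delta\}$, and $V\in C^2(\mathbb R^n;\mathbb R^+)$. Suppose that:
\begin{itemize}
\item[1)] $\alpha_1(\|y\|)\le V(x)\le\alpha_2(\|y\|)$ on $\mathbb R^n$, where $\alpha_1,\alpha_2\in\mathcal K$;
\item[2)] $\mathcal LV\le0$ on $\mathbb R^n$;
\item[3)] for each $a\in D$, the solution $x(t;a)$, $t\ge0$, is almost surely bounded (and hence global);
\item[4)] $M_v\setminus M$ does not contain the semi-trajectory of any point of $D$.
\end{itemize}
Then $M$ is asymptotically stable in probability for system~\eqref{sys}, and
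\begin{equation}
P\Big\{\lim_{t\to\infty}y(t;x^0)=0\Big\}\ge1-\frac{V(x^0)}{\alpha_1(\Delta)}\quad\text{for all }x^0\in D.
\label{bound}
\end{equation}
\end{theorem}

{\em Proof.}
\emph{Step 1: stability.}
Let $a\in D$. By It\^o's formula and~2), the process $V(x(t;a))+\int_0^t|\mathcal LV(x(u;a))|\,du$ is a nonnegative local martingale, hence a supermartingale. The integral is nondecreasing, so $V(x(t;a))$ is also a supermartingale, and
\begin{equation}
\mathbb EV(x(t;a))+\mathbb E\int_0^t|\mathcal LV(x(u;a))|\,du\le V(a).
\label{ito}
\end{equation}
Fix $x^0\in D$ and write $x(t)=x(t;x^0)$, $v(t)=V(x(t))$. By (F1), $v(t)$ converges almost surely to a finite limit $v_\infty$, and
\begin{equation}
P\Big\{\sup_{t\ge0}v(t)\ge c\Big\}\le\frac{V(x^0)}{c}\le\frac{\alpha_2(\|y^0\|)}{c},\quad c>0.
\label{max}
\end{equation}
The choice $c=\alpha_1(\epsilon_1)$ shows that $M$ is stable in probability.

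\medskip
\emph{Step 2: each $a\in D\setminus M$ lies in an open ball $B$ such that $P\{x(t)\in B\}\to0$ as $t\to\infty$.}
Suppose that $V(x(T;a))=V(a)$ almost surely for every $T\ge0$. As the paths are continuous and $V(a)>0$, the solution $x(\cdot;a)$ then almost surely avoids $M$, and by~\eqref{ito} it almost surely stays in $M_v$. This contradicts~4). So there are $T>0$ and $\eta>0$ such that
\begin{equation}
P\{|V(x(T;b))-V(b)|>\eta\}>\eta
\label{move}
\end{equation}
for $b=a$. By (F3), $V(x(T;b))-V(b)$ is continuous in probability at $b=a$. Both inequalities in~\eqref{move} are strict, so~\eqref{move} holds for all $b$ in an open ball $B$ around $a$. The Markov property (F2) now gives
\begin{equation}
\eta\,P\{x(t)\in B\}\le P\{|v(t+T)-v(t)|>\eta\}.
\label{key}
\end{equation}
The right-hand side tends to zero as $t\to\infty$, because $v(t)$ converges.

\medskip
\emph{Step 3: attraction.}
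Let $0<c_1<c_2<\alpha_1(\Delta)$ and $R>0$. By~1), the compact set
$K=\{x\,|\,c_1\le V(x)\le c_2,\ \|x\|\le R\}$ lies in $D\setminus M$. Finitely many balls from Step~2 cover it, so $P\{x(t)\in K\}\to0$. Together with Fatou's lemma, this gives
\begin{equation}
P\{c_1<v_\infty<c_2\}\le\liminf_{t\to\infty}P\{c_1<v(t)<c_2\}\le\sup_{t\ge0}P\{\|x(t)\|>R\}.
\label{gap}
\end{equation}
By~3), the last term tends to zero as $R\to\infty$. Letting $c_1\downarrow0$ and $c_2\uparrow\alpha_1(\Delta)$, we obtain $P\{0<v_\infty<\alpha_1(\Delta)\}=0$. Hence, by~\eqref{max},
$$
P\{v_\infty>0\}=P\{v_\infty\ge\alpha_1(\Delta)\}\le V(x^0)/\alpha_1(\Delta).
$$
By~1), $v_\infty=0$ implies $y(t;x^0)\to0$. This proves~\eqref{bound}, and asymptotic stability follows since $V(x^0)\le\alpha_2(\|y^0\|)$.
$\square$

\section{Discussion of the assumptions}

\emph{The printed form of condition 4).}
It is not enough to require that $M_v\setminus M$ fail to be forward invariant. Consider the planar system
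$$
dy=-z^2(1-z)^2y\,dt,\qquad dz=-z\,dt,\qquad V=y^2.
$$
The set $M$ is invariant in both directions of time, and conditions 1)--3) hold. The set $M_v\setminus M=\{y\ne0,\ z\in\{0,1\}\}$ is not forward invariant, since the solution starting at $(1,1)$ leaves it at once. However, every point $(y,0)$ is an equilibrium, so $M$ is not asymptotically stable.

\medskip
\emph{A necessary and sufficient form.}
The proof uses~4) only through its consequence
\begin{itemize}
\item[$4'$)] no level set $\{V=c\}$ with $c>0$ contains the semi-trajectory of a point of $D$.
\end{itemize}
Conversely, let $M$ be asymptotically stable in probability. Along a semi-trajectory contained in $\{V=c\}$ we have $\alpha_2(\|y\|)\ge c$. So $4'$) holds as soon as $\Delta$ does not exceed the number $\delta$ given by Definition~\ref{def3} for $\varepsilon=1/2$. Thus, under 1)--3), the set $M$ is asymptotically stable in probability if and only if $4'$) holds for all sufficiently small $\Delta$.

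One may also read the printed condition as saying that $M_v\setminus M$ has no forward invariant subset. This reading is covered too. Indeed, let $0<c<\alpha_1(\Delta)$, so that $\{V=c\}$ is a closed set contained in $D\setminus M$. Let $S$ consist of the points whose semi-trajectories are contained in $\{V=c\}$. Then $S\subset M_v\setminus M$ by~\eqref{ito}, and $S$ is closed by (F3). For $a\in S$, (F2) shows that almost surely $x(t;a)\in S$ for all rational $t\ge0$, and hence for all $t\ge0$. So $S$ is either empty or forward invariant, and under this reading it is empty. Thus $4'$) holds with $\Delta$ replaced by any $\Delta'\in(0,\Delta]$ such that $\alpha_2(\Delta')\le\alpha_1(\Delta)$.

\medskip
\emph{Boundedness.}
Condition~3) is used only to exclude explosion and to estimate the last term of~\eqref{gap}. It is therefore enough that the solutions starting in $D$ be global and bounded in probability, i.e., that $\sup_{t\ge0}P\{\|x(t;a)\|>R\}\to0$ as $R\to\infty$ for each $a\in D$.

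\medskip
\emph{Systems with constraints.}
Let $E\subset\mathbb R^n$ be closed and forward invariant, and let 3) and~4) be required only for the points of $D\cap E$. Then the conclusions of Theorem~\ref{thm1} hold for initial data in $E$. To see this, replace $D$ and $K$ in the proof by $D\cap E$ and $K\cap E$.

\section{Single-axis stabilization by jet torques}

As an illustration, consider the rigid body of~\cite[Section~4]{ZV19}:
$$
\begin{aligned}
d\omega_1&=\Big(\tfrac{A_2-A_3}{A_1}\omega_2\omega_3+u_1\Big)dt+\sigma\omega_1dW,&\quad
d\omega_3&=\tfrac{A_1-A_2}{A_3}\omega_1\omega_2\,dt,\\
d\omega_2&=\Big(\tfrac{A_3-A_1}{A_2}\omega_1\omega_3+u_2\Big)dt+\sigma\omega_2dW,&
d\nu&=(\nu\times\omega)\,dt.
\end{aligned}
$$
Here $\omega,\nu\in\mathbb R^3$, $A_i>0$, $\sigma\in\mathbb R$, and $W$ is one-dimensional. The feedback proposed in~\cite{ZV19} is
$$
u_1=\omega_2\omega_3-\frac{\nu_2\nu_3}{A_1}-\Big(k_1+\frac{\sigma^2}2\Big)\omega_1,\qquad
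u_2=-\omega_1\omega_3+\frac{\nu_1\nu_3}{A_2}-\Big(k_2+\frac{\sigma^2}2\Big)\omega_2,
$$
where $k_i=\frac{|(A_1-A_2)\omega_3|}{2A_i}+A_ih$, $h=\frac{|(A_1-A_2)\omega_3|}{2A_1A_2}+\varepsilon$, and $\varepsilon>0$.
We take $y=(\omega_1,\omega_2,\nu_1,\nu_2)^T$, $\Delta=1$, and $E=\{\|\nu\|=1\}$. Note that $\|\nu\|$ is a first integral. A restriction on $\|\nu\|$ is needed, because all the points $\omega=0$, $\nu=(c,0,0)^T$ are equilibria.

For the functions $V=\frac12(A_1\omega_1^2+A_2\omega_2^2+\nu_1^2+\nu_2^2)$ and $U=V+\frac12A_3\omega_3^2$ of~\cite{ZV19}, direct computation gives
$$
\mathcal LV=-A_1k_1\omega_1^2-A_2k_2\omega_2^2,\qquad
\mathcal LU=\mathcal LV+(A_1-A_2)\omega_1\omega_2\omega_3\le0.
$$
So 1) and~2) hold, with $\alpha_1(r)=\frac12\min(1,A_1,A_2)\,r^2$.
By (F1), applied to the stopped process, a solution starting at $a\in E$ reaches the level $U=N$ with probability at most $U(a)/N$. The sublevel sets of $U$ in $E$ are compact, which gives~3) and the forward invariance of $E$.

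Suppose that a solution starting at $a\in D\cap E$ stays in $M_v=\{\omega_1=\omega_2=0\}$. Then $\nu_3$ is constant, and it is nonzero since $\nu_1^2+\nu_2^2<1$ at $t=0$. The equations for $\omega_1$ and $\omega_2$ give $\nu_2\nu_3=\nu_1\nu_3=0$, so $a\in M$. This proves~4). Hence $M$ is asymptotically stable in probability for initial data in $E$, and
$$
P\Big\{\lim_{t\to\infty}y(t;x^0)=0\Big\}\ge1-\frac{2V(x^0)}{\min(1,A_1,A_2)},\quad x^0\in D\cap E.
$$

\section{Conclusions}

The theorem of Zuyev and Vasylieva, with its fourth condition read as the absence of semi-trajectories, has been derived from supermartingale convergence, continuous dependence on the initial data, and the Markov property at a fixed time. Inequality~\eqref{key} takes the place of both the stochastic LaSalle theorem and the invariance of limit sets. The same argument gives the estimate~\eqref{bound}, and it remains valid when the solutions are global and only bounded in probability.

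\end{document}
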